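\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathbf I}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}

\begin{document}

\title{Data-Dependent Update Schedules Can Destabilize Sequential Message Passing at Arbitrarily Weak Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential vector approximate message passing for Gaussian latent variable models with rotation invariant covariance matrices, when the set of nodes updated in each step may depend on the data. For random updates, \c{C}akmak, Lu and Opper obtained the de Almeida--Thouless stability criterion $\rho<1$ at every update rate. We prove that no criterion $\rho<\rho_c$ with $\rho_c>0$ is valid for all schedules. Consider a state reached by $o(N)$ parallel or random iterations, at which the algorithm satisfies uniform smoothness bounds and $\rho$ is bounded away from zero. With high probability, every nondegenerate starting point in a ball of radius proportional to $\sqrt N$ around this state can be driven out of the ball. The schedule updates groups of nodes, uses no delayed messages, and visits each node at least once every $T$ steps, with $T$ independent of the system size $N$. In a Gaussian regression example, the parallel iteration contracts by an arbitrarily small factor $q$ and such a schedule diverges exponentially. The smallest $T$ that allows this lies between $\frac14 2^{1/(5q)}$ and $\exp\exp(Cq^{-20})$.
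\end{abstract}

\section{Introduction}
Message passing algorithms solve the mean-field equations of large probabilistic models by iteration. For parallel updates and random interactions, their dynamics is described by state evolution \cite{Bolthausen,Bayati,Ma,Rangan,Takeuchi}, and their fixed points lose stability at the de Almeida--Thouless (AT) line \cite{Bolthausen,Takahashi}.

\c{C}akmak, Lu and Opper \cite{CLO} studied a sequential version of vector approximate message passing (VAMP), in which each node is updated with probability $\eta$ per step. Their dynamical functional analysis gives the convergence factor $1-\eta(1-\rho)$, where $\rho<1$ is the AT condition. The stability criterion is thus the same for all $\eta$, as it is for Ising models \cite{CO}. We ask how far this independence of the schedule extends, and obtain the following answers.

\begin{enumerate}
\item Once the schedule may depend on the data, the stability threshold drops from $\rho=1$ to $\rho=0$. Under smoothness assumptions, for every $\rho$ bounded away from zero, a typical instance admits a schedule that drives the algorithm out of a macroscopic neighbourhood of the computed solution. The waiting times are bounded independently of $N$. This is our main result, Theorem~\ref{main}. It concerns the nonlinear algorithm of \cite{CLO}, including its adaptive scalar parameters.

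\item Two complementary statements, for fixed scalar parameters, show what such a schedule needs. If it ignores the data, the linear response has the threshold $\rho=1$ (Proposition~\ref{blind}). At weak coupling, it must contain exponentially long waiting times (Proposition~\ref{wait}).
\end{enumerate}

Earlier studies used sequential or partial updates to restore or accelerate convergence \cite{Caltagirone,Manoel,Rossetti}. The closest negative results come from the theory of asynchronous iterations. Chazan and Miranker \cite{CM} showed that a linear iteration can be made to fail when the entrywise absolute value of its matrix has spectral radius at least one. Their adversary may feed outdated values to the nodes, which is impossible here. Without delays, stability under all schedules has no general algebraic criterion \cite{Kozyakin}, and specially designed matrices cause logarithmic losses in sequential relaxation \cite{Oswald}. In our setting the matrix cannot be designed. It is a typical random matrix, and the instability has to be produced by the schedule alone.

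We use several known ideas. The analysis rests on the conditioning technique of Bolthausen \cite{Bolthausen}, in its form for Haar matrices \cite{Rangan,Takeuchi}. The schedule exploits the fact that the square variation of a random walk gains an unbounded $\ln\ln$ factor when the partition may depend on the walk \cite{Taylor,Lewko}. Turning a large transient into sustained growth follows the idea of quasi-controllability \cite{KKP}. None of our proofs relies on the dynamical functional method.

Sections~\ref{sec:model} and~\ref{sec:alg} define the model and the algorithm. Section~\ref{sec:results} states the results and describes the schedule. Section~\ref{sec:example} treats an explicit example, and Section~\ref{sec:summary} discusses what remains open. The main proofs are in the appendices.

\section{Latent Gaussian variable models}\label{sec:model}
The inference problem is defined by the posterior
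\[
p(\theta\,|\,y,K)\propto\mathcal N(\theta\,|\,0,K)\prod_{i\le N}p(y_i\,|\,\theta_i),\qquad K=ODO^\top .
\]
Here $O$ is a Haar orthogonal matrix and $D$ is a deterministic nonnegative diagonal matrix. A random spectrum independent of $O$ is covered by conditioning on it. The teacher draws $\theta=OD^{1/2}g$, with $g$ standard Gaussian, and generates $y$ from a likelihood that need not equal $p$. We write
\[
m_\nu(\gamma,y)=\frac{\partial}{\partial\gamma}\ln\int{\rm d}\theta\;p(y\,|\,\theta)\,e^{-\nu\theta^2/2+\gamma\theta}.
\]
A prime on a function denotes its derivative in $\gamma$, and $\langle\cdot\rangle$ is the average over nodes. The norm $\|\cdot\|$ is the Euclidean or operator norm.

\section{The VAMP algorithm with a general schedule}\label{sec:alg}
For a pair of scalars $\omega=(\chi,\nu)$ put $\lambda=1/\chi-\nu$, $\tau=\frac1N\tr D(\lambda D+\Id)^{-1}$ and
\begin{gather*}
f_\omega(\gamma,y)=\frac{m_\nu(\gamma,y)}{\chi}-\gamma,\qquad \nu_+(\omega)=\frac1\tau-\lambda,\\
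\Lambda_\omega=\frac1\tau D(\lambda D+\Id)^{-1}-\Id,\qquad A_\omega=O\Lambda_\omega O^\top .
\end{gather*}
A \emph{state} is a pair $(\gamma,\nu)\in\mathbb R^N\times\mathbb R$. It determines the scalars, the proposed fields and the \emph{residual} by
\[
\omega=(\langle m_\nu'(\gamma,y)\rangle,\nu),\qquad \phi=A_\omega f_\omega(\gamma,y),\qquad r=\phi-\gamma .
\]
Step $t$ of the algorithm of \cite{CLO} is
\begin{equation}\label{alg}
(\gamma,\nu)\longmapsto\big(\gamma+P^{(t)}r,\ \nu_+(\omega)\big),
\end{equation}
where the \emph{mask} $P^{(t)}$ is diagonal with entries in $\{0,1\}$. In \cite{CLO} these entries are independent Bernoulli variables. We allow any sequence of masks, and call it a \emph{$T$-fair schedule} if every node is updated at least once in any $T$ consecutive steps. In the \emph{frozen} algorithm, $\omega$ is held constant, as in \cite{CO}.

We study \eqref{alg} near a reference state $(\bar\gamma,\bar\nu)$ with scalars $\bar\omega$. We always assume that $(y,\bar\gamma,\bar\nu)$ is \emph{accessible}: it is computed from independent randomness and $o(N)$ adaptively chosen products of $O$ or $O^\top$ with vectors. This covers the teacher's data together with the output of $o(N)$ parallel or random sequential iterations. We write
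\begin{equation}\label{rho}
A=A_{\bar\omega},\quad F={\rm diag}(F_i),\quad F_i=f'_{\bar\omega}(\bar\gamma_i,y_i),\quad a^2=\frac1N\tr A^2,\quad \rho=a^2\langle F^2\rangle .
\end{equation}
By construction, $\tr A=\tr F=0$.

For $L\ge1$, the reference state is \emph{$L$-regular} if $|\bar\omega|\le L$ and, on the disc $|\omega-\bar\omega|\le1/L$, the functions above are smooth and satisfy:
\begin{itemize}
\item[(R1)] $\Lambda_\omega$ and its first two derivatives in $\omega$ have norm at most $L$, and $\nu_+$ is $L$-Lipschitz.
\item[(R2)] For all $i$ and all $\gamma\in\mathbb R$, $|f'_\omega(\gamma,y_i)|\le L$. The functions $f'_\omega(\gamma,y_i)$ and $m'_\nu(\gamma,y_i)$ are $L$-Lipschitz in $(\gamma,\omega)$.
\item[(R3)] The vector $f_\omega(\bar\gamma,y)$ and its first two derivatives in $\omega$ have norm at most $L\sqrt N$.
\end{itemize}
For the perceptron likelihoods of \cite{CLO}, these conditions hold with $L$ independent of $N$ when $\|D\|$ and $\|\bar\gamma\|/\sqrt N$ are bounded, and $\bar\nu,\bar\chi,\bar\tau$ and all $\bar\lambda D_{ii}+1$ stay in a compact subset of $(0,\infty)$. Indeed, in that case $m_\nu=\gamma/\nu+c\,\ell'(c\gamma)$, with $c$ smooth in $\nu$ and $\ell(z)=\ln[\beta+(1-2\beta)\Phi(z)]$, where $\beta$ is the flip probability and $\Phi$ the normal distribution function. The functions $\ell''$, $\ell'''$ and $z\ell'''$ are bounded.

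\section{Stability under general schedules}\label{sec:results}
\subsection{Data-independent schedules and the AT criterion}
At the fixed point studied in \cite{CLO}, $a^2$ tends to $\chi^2{\rm R}'(-\chi)/(1-\chi^2{\rm R}'(-\chi))$, where ${\rm R}$ is the R-transform associated with $K^{-1}$. The convergence factor derived there is therefore $1-\eta(1-\rho)$, and the AT condition is $\rho<1$.

This threshold is not special to Bernoulli masks. Define the linear response of the frozen algorithm by $\Phi_0=\Id$ and $\Phi_t=(\Id-P^{(t)}+P^{(t)}AF)\Phi_{t-1}$. Then $\Delta_t=\frac1N\tr\Phi_t^\top\Phi_t$ is the mean square amplification of an isotropic perturbation.

\begin{proposition}\label{blind}
Let $\|A\|,\|F\|\le L$. Take any deterministic $T$-fair schedule and relabel the nodes by an independent uniform permutation. For fixed $t$ and $N\to\infty$, up to errors that vanish in probability,
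\[
\Delta_t\le\rho^{\lfloor t/T\rfloor}\quad\text{if }\rho\le1,\qquad \Delta_t\ge\rho^{\lfloor t/T\rfloor}\quad\text{if }\rho\ge1 .
\]
\end{proposition}

\subsection{Instability at every positive coupling}
Fix $L\ge1$ and $0<\rho_0\le1$, and set
\[
\delta=\frac{\rho_0}{4L^4},\qquad \cH=\{i:F_i\ge\delta\},\qquad
\cB_\epsilon=\{(\gamma,\nu):\|\gamma-\bar\gamma\|+\sqrt N|\nu-\bar\nu|\le\epsilon\sqrt N\}.
\]
To a state in $\cB_\epsilon$ we attach a set of nodes and the norm of the residual on that set,
\[
\cG=\{i\in\cH:\ |\gamma_i-\bar\gamma_i|\le\sqrt\epsilon,\ |\phi_i-\bar\gamma_i|\le\sqrt\epsilon\},\qquad S=\Big(\sum_{i\in\cG}r_i^2\Big)^{1/2}.
\]
The state is \emph{nondegenerate} if fewer than $\delta N/2$ components of $r$ are exactly zero. Some such condition is needed, because no schedule moves an exact fixed point.

\begin{theorem}\label{main}
There are $\epsilon>0$ and integers $k$ and $T=2k+8$, depending only on $L$ and $\rho_0$, with $\ln\ln T\le2\cdot10^7\delta^{-10}$, such that the following holds outside an event whose probability vanishes as $N\to\infty$. If the accessible reference state is $L$-regular and has $\rho\ge\rho_0$, then:
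\begin{itemize}
\item[(i)] From every state in $\cB_\epsilon$, either some sequence of at most $k+4$ masks leads out of $\cB_\epsilon$, or some sequence of $k+3$ masks updates every node and at least doubles $S$.
\item[(ii)] From every nondegenerate state in $\cB_\epsilon$, some $T$-fair schedule leads out of $\cB_\epsilon$.
\end{itemize}
Both statements hold for the algorithm \eqref{alg} and for the algorithm frozen at $\bar\omega$.
\end{theorem}

Suppose, for example, that the random sequential algorithm comes within $o(\sqrt N)$ of a fixed point in $o(N)$ steps, in the distance that defines $\cB_\epsilon$, and that its output meets the hypotheses. Then arbitrarily small nondegenerate perturbations of that fixed point can be amplified to order $\sqrt N$. This holds however small $\rho_0$ is, and it requires no mismatch between teacher and student.

\subsection{The amplifying schedule}\label{sec:schedule}
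Of the $k+3$ masks in Theorem~\ref{main}(i), only the first two depend on the current state. We now define the other $k+1$.

Under the hypotheses of the theorem, $a^2$ and $\langle F^2\rangle$ are at least $\rho_0/L^2$. Since $\tr F=0$, we get $2L\delta\le\langle\max(F,0)\rangle\le\delta+L|\cH|/N$. Writing $F_{\cH}$ for the mean of $F_i$ over $\cH$, we conclude that
\begin{equation}\label{basic}
|\cH|\ge\delta N,\qquad a\ge\delta,\qquad \langle|F|\rangle\ge\delta,\qquad F_{\cH}\ge\delta .
\end{equation}

Let $G$ be a standard Gaussian variable and set
\[
\vartheta^2=10^7\delta^{-10},\qquad p=2\Pr(|G|\ge\vartheta),\qquad J=\lceil1/p\rceil,\qquad k=2^{J+2}.
\]
The bound on $T$ follows from $p\ge e^{-\vartheta^2}$. Choose $\vartheta_0<1$ with $\Pr(|G|\le\vartheta_0)=p/2$, and let
\[
\psi(x)=1_{\{|x|\ge\vartheta\}}-1_{\{|x|\le\vartheta_0\}} .
\]
This function is even, and $\E\psi(G)=0$.

We use the dyadic subintervals $I$ of $\{1,\dots,k\}$ of depth $0,\dots,J-1$, so that $|I|\ge8$. Let $I^-$ be the left half of $I$, and let $I^\circ$ be $I^-$ without its first and last elements. Let $h_I\in\mathbb R^k$ equal $|I|^{-1/2}$ on the left half of $I$, $-|I|^{-1/2}$ on the right half, and zero elsewhere. These wavelets are orthonormal.

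Independently, each node becomes a \emph{relay} with probability $1/2$, and otherwise joins one of $k$ \emph{cells}, chosen uniformly. With independent random signs $\xi_i$, put
\[
(v_j)_i=\sqrt{2k/|\cH|}\;\xi_i\,1_{\{i\in\cH,\ i\text{ in cell }j\}},\qquad v=k^{-1/2}\sum_{j\le k}v_j .
\]
Appendix~\ref{app:amp} shows that, up to errors of vanishing norm, $Av_j=az_j$ with independent $z_j\sim\mathcal N(0,\Id/N)$. Let $G_i=\sqrt N\,((z_1)_i,\dots,(z_k)_i)^\top$. The masks $Q_1,\dots,Q_{k+1}$ are as follows.
\begin{itemize}
\item For $s\le k$, a node of cell $j$ belongs to $Q_s$ exactly when $s=j$.
\item A relay $i$ \emph{pauses in $I$} if $F_i\,\psi(h_I^\top G_i)<0$ and $\psi(h_{I'}^\top G_i)=0$ for all $I'\supsetneq I$. For $s\le k$, it belongs to $Q_s$ unless $s\in I^\circ$ for an interval $I$ in which it pauses.
\item Each node belongs to $Q_{k+1}$ independently with probability $1/2$.
\end{itemize}
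The algorithm will apply these masks in reverse order. Their effect on the residual is then described by the adjoint recursion
\begin{equation}\label{adj}
u_0=v,\qquad u_s=u_{s-1}+Q_s(FA-\Id)u_{s-1}\quad(1\le s\le k+1).
\end{equation}

The mechanism is the following. Because $\tr F=0$, the responses of relays with positive and negative slopes normally cancel. The pauses break this cancellation along one wavelet at a time, so that the update of a cell is echoed to later cells. Each scale uses only a fraction of order $p$ of the relays, but those with a large coefficient respond with weight about $\vartheta^2$. The echoes from all $J\approx1/p$ scales have the same sign. Their sum is proportional to $\vartheta^2$, which can outweigh any fixed weakness of the coupling.

\subsection{A lower bound on the waiting time}
The construction uses many time scales. A Rademacher--Menshov argument shows that this cannot be avoided at weak coupling. Compare the logarithmic factor in \cite{Oswald}.

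\begin{proposition}\label{wait}
Consider the algorithm frozen at $\bar\omega$, and let $q=\|A\|\sup_{i,\gamma}|f'_{\bar\omega}(\gamma,y_i)|$. If $T\ge2$ and $q\log_2(4T)\le1/5$, then under every $T$-fair schedule and from every initial condition the algorithm converges to its unique fixed point.
\end{proposition}

\section{An explicit example}\label{sec:example}
Let $N$ be even, and let $D$ have $N/2$ entries equal to one and $N/2$ equal to zero. This is the random projection model of \cite{CLO}, and $A_\omega=2K-\Id$ is orthogonal. Fix $0<q\le1/4$. Each observation $\tilde y_i$ is $\theta_i$ plus Gaussian noise of known precision $w_i$, where $w_i=3+4q^2\mp8q$ and each sign is used for half of the nodes. The student uses the correct likelihood, with $y_i=(\tilde y_i,w_i)$, so that $m_\nu=(\gamma+w_i\tilde y_i)/(\nu+w_i)$.

Start \eqref{alg} at $\nu=5-4q^2$. Then $\nu+w_i=8(1\mp q)$, $1/\chi=8(1-q^2)$ and $\nu_+=2+1/\chi-\nu=\nu$. The scalars therefore never move, and
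\[
F_i=\pm q,\qquad\rho=q^2,\qquad AF=q\times(\text{an orthogonal matrix}).
\]
There is a unique fixed point $\gamma^\star$ at this $\nu$, and $x=\gamma-\gamma^\star$ evolves linearly. A parallel step multiplies $\|x\|$ by exactly $q$. A random sequential step multiplies $\E\|x\|^2$ by exactly $1-\eta(1-q^2)$, as predicted in \cite{CLO}.

\begin{corollary}\label{cor}
In this model there is $T\le\exp\exp(Cq^{-20})$, with $C$ an absolute constant, such that the following holds with probability tending to one. For Lebesgue almost every $\gamma^{(0)}$, some $T$-fair schedule makes $\|\gamma^{(t)}-\gamma^\star\|$ grow exponentially in $t$. In contrast, for every $N$, all $T$-fair schedules with $T\le\frac142^{1/(5q)}$ converge.
\end{corollary}

\begin{proof}
Take as reference state the result of $\lceil\ln N\rceil$ parallel steps from $\gamma=0$. With high probability it is $L$-regular for an absolute $L$, and $\|\bar\gamma-\gamma^\star\|=o(1)$. Apply Theorem~\ref{main} with $\rho_0=q^2$. For states close enough to $\gamma^\star$, no $k+4$ steps leave $\cB_\epsilon$, and $\cG=\cH$ during these steps. Part (i) gives $k+3$ masks that update every node and double the norm of $r=(AF-\Id)x$ on $\cH$. By linearity, this holds for every $x$. That norm is nonzero for almost every $x$, so we may repeat the doubling indefinitely. A single step multiplies $\|x\|$ by at most $2$, so the exponential lower bound extends to intermediate times. The last statement is Proposition~\ref{wait}, the case $T=1$ being the parallel iteration.
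\end{proof}

\section{Summary and discussion}\label{sec:summary}
The schedule independence found in \cite{CLO} extends, in linear response with frozen scalars, to all randomly labelled fair schedules. For data-dependent schedules it fails at every positive value of $\rho$, under our regularity assumptions, even with waiting times bounded independently of $N$. The cancellation that removes memory terms from VAMP holds only on average over the nodes, and a schedule can undo it.

Our schedule is adversarial and its period is enormous, so the result does not predict the failure of practical heuristics. It shows that a convergence guarantee based on $\rho$ must restrict how the schedule uses the data or how long nodes may wait. In the general nonlinear case we prove escape from a macroscopic ball and make no claim about the later trajectory. We also do not treat schedules that update exactly one node per step. Finally, Corollary~\ref{cor} leaves a gap between a single and a double exponential. We expect the double exponential to be correct for random matrices, because the largest of $J$ squared Gaussian coefficients is only of order $\ln J$, but we have not proved this.

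\appendix
\section{Conditioning on the history}\label{app:cond}
Below, $C$ denotes constants that depend only on $L$ and $\rho_0$. They may depend on $k$, but not on $\epsilon$ or $N$. We write $u\simeq u'$ if $\|u-u'\|\to0$ in probability. ``Bounded'' means at most $C$ with high probability. A vector $u$ is \emph{flat} if $u\simeq u'$ for some $u'$ with $N\sum_i(u_i')^4$ bounded. A matrix $W$ is \emph{balanced} if its norm is bounded and $\frac1N\tr W\simeq0$.

A \emph{history} $\cF$ consists of independent randomness and $o(N)$ adaptively chosen products with $O$ or $O^\top$. It determines $O$ on a subspace $\cV$ of dimension $o(N)$, and we put $\cU=O\cV$. Conditionally on $\cF$, the restriction of $O$ to $\cV^\perp$ is a Haar distributed isometry onto $\cU^\perp$ \cite{Rangan,Takeuchi}. We denote orthogonal projections by $\Pi$.

\begin{lemma}\label{fresh}
Let $u$ be bounded and $\cF$-measurable, with $\Pi_\cU u\simeq0$. The history can be extended by one product so that $O^\top u\simeq\|u\|g$, where $g\sim\mathcal N(0,\Id/N)$ is independent of $\cF$ and measurable for the extended history. If $W$ is balanced and $\cF$-measurable, then $\Pi_{\cV'}Wg\simeq0$ for the extended subspace $\cV'$. The same holds with $(O^\top,\cU,\cV)$ replaced by $(O,\cV,\cU)$.
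\end{lemma}

\begin{proof}
Multiply by $O^\top$ the unit vector along $\Pi_{\cU^\perp}u$, or any unit vector of $\cU^\perp$ if this projection vanishes. The result is uniform on the unit sphere of $\cV^\perp$. Using auxiliary independent randomness, write it as $\Pi_{\cV^\perp}g/\|\Pi_{\cV^\perp}g\|$ with $g$ as stated. Since $\dim\cV=o(N)$, this vector is $\simeq g$. Finally, $\E[\|\Pi_\cV Wg\|^2\,|\,\cF]\le\|W\|^2\dim\cV/N$ and $g^\top Wg\simeq\frac1N\tr W\simeq0$.
\end{proof}

Let $\cF_0$ be the history that produces $(y,\bar\gamma,\bar\nu)$. Extend it by a bounded number of products so that $\cU_0$ contains the two columns of
\[
B=\partial_\omega\big[A_\omega f_\omega(\bar\gamma,y)\big]_{\omega=\bar\omega},\qquad\|B\|\le C\sqrt N .
\]
The hypotheses of Theorem~\ref{main} are $\cF_0$-measurable. In Appendix~\ref{app:amp} we condition on an arbitrary sequence of realizations of $\cF_0$ that satisfy them. Then $F$, $\Lambda=\Lambda_{\bar\omega}$, $B$ and $\cU_0$ are deterministic.

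We also need one estimate that does not use this conditioning.

\begin{lemma}\label{columns}
Outside an event of vanishing probability, the hypotheses of Theorem~\ref{main} imply the following. For every $j$, at least $(1-\delta/4)N$ indices $i\ne j$ satisfy $|A_{ij}|\ge\delta^2/(16\sqrt N)$.
\end{lemma}

\begin{proof}
First fix a deterministic $\omega$ with $\|\Lambda_\omega\|\le L$ and $a_\omega=(\frac1N\tr\Lambda_\omega^2)^{1/2}\ge0.9\,\delta$. By concentration on the sphere, $(A_\omega)_{jj}$ and $(A_\omega^2)_{jj}$ are close to $0$ and $a_\omega^2$. So the off-diagonal part of column $j$ has norm at least $0.9\,a_\omega$, except with exponentially small probability. By rotation invariance, its direction is that of a standard Gaussian vector in $\mathbb R^{N-1}$. Since $\Pr(|G|<\delta/8)<\delta/10$, all but $\delta N/5$ of its entries have modulus at least $a_\omega\delta/(10\sqrt N)$, again except with exponentially small probability.

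Take a union bound over $j$ and over all such $\omega$ in a grid of mesh $1/N$ in $[-L,L]^2$. By (R1), $A$ is within $C/N$ in norm of one of these matrices.
\end{proof}

\section{Analysis of the amplifying schedule}\label{app:amp}
Every node belongs to one of $Q_1,\dots,Q_k$, since all relays belong to $Q_1$. The vector $v$ is supported on $\cH$ and satisfies $|v_i|\le\sqrt{2/(\delta N)}$ and $\|v\|\simeq1$.

\begin{lemma}\label{amp}
For $0\le s\le k+1$, the vector $Au_s$ is flat and $\Pi_{\cU_0}u_s\simeq0$. With high probability, at least $\delta N/2$ components of $\zeta=(FA-\Id)u_{k+1}$ satisfy $|\zeta_i|\ge10^3\delta^{-4}/\sqrt N$.
\end{lemma}

The rest of this appendix proves the lemma.

\subsection{Separation of signal and noise}
The $v_j$ are asymptotically orthonormal. Each has independent centred entries of variance at most $C/N$, so $\Pi_{\cU_0}v_j\simeq0$. Applying Lemma~\ref{fresh} $k$ times gives $O^\top v_j\simeq g_j$, with independent Gaussian $g_j$. The vectors $\Lambda g_j/a$ are asymptotically orthonormal, and asymptotically orthogonal to $\cV_0$ and to all $g_l$. Another $k$ applications give $O\Lambda g_j/a\simeq z_j$. The $z_j\sim\mathcal N(0,\Id/N)$ are independent of each other, of the cells and of the signs.

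Call the resulting history $\cF_1$. It determines $Q_1,\dots,Q_k$. Let $V$ and $Z$ be the matrices with columns $v_j$ and $z_j$. Then $\Pi_{\cU_1}\simeq\Pi_{\cU_0}+VV^\top+ZZ^\top$.

Consider vectors of the form
\[
AW_n\cdots AW_1\,Au\qquad\text{or}\qquad AW_n\cdots AW_1\,Ow\qquad(0\le n\le C).
\]
Here $u$, $w$ and the $W_l$ are $\cF_1$-measurable and bounded, the $W_l$ are balanced, and $\Pi_{\cU_1}u\simeq0$, $\Pi_{\cV_1}w\simeq0$. Since $\Lambda$ is balanced too, repeated use of Lemma~\ref{fresh} shows that each such vector is $\simeq cg$, with $c$ bounded and $g\sim\mathcal N(0,\Id/N)$ independent of $\cF_1$.

We call \emph{noise} any vector that is $\simeq$ a combination of at most $C$ such vectors with bounded coefficients. If $n$ is noise and $W$ is balanced and $\cF_1$-measurable, it follows term by term that
\begin{equation}\label{noise}
n\text{ is flat},\qquad\Pi_{\cU_1}Wn\simeq0,\qquad AWn\text{ is noise}.
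\end{equation}

Put $\kappa=\tr\Lambda^3/\tr\Lambda^2$, so that $|\kappa|\le L$. Both $\Lambda^2-\kappa\Lambda-a^2\Id$ and its product with $\Lambda$ are traceless. Hence $\Pi_{\cV_1}(\Lambda^2-\kappa\Lambda-a^2\Id)g_j\simeq0$, and
\begin{equation}\label{signal}
Av_j\simeq az_j,\qquad Az_j=av_j+\kappa z_j+\text{noise}.
\end{equation}

Call $u$ \emph{admissible} if $u\simeq u'+\sum_lW_ln_l$, with at most $C$ terms, where $u'$ is flat and $\cF_1$-measurable, $\Pi_{\cU_0}u'\simeq0$, the $W_l$ are diagonal, balanced and $\cF_1$-measurable, and the $n_l$ are noise. Such a $u$ is flat and has $\Pi_{\cU_0}u\simeq0$. The vector $A(\Id-VV^\top-ZZ^\top)u'$ is noise. So \eqref{noise} and \eqref{signal} give
\begin{equation}\label{field}
Au=aV(Z^\top u)+Z(aV^\top u+\kappa Z^\top u)+\text{noise}.
\end{equation}
In particular, $Au$ is flat.

\subsection{The finite-dimensional recursion}
For $1\le t\le s\le k$, let $W_{s,t}$ be the diagonal matrix whose $i$th entry is $F_i$ if $Q_t$ is the last of $Q_1,\dots,Q_s$ that contains $i$, and zero otherwise. Then \eqref{adj} reads
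\begin{equation}\label{unroll}
u_s=k^{-1/2}\sum_{j>s}v_j+\sum_{t\le s}W_{s,t}Au_{t-1}.
\end{equation}
The intervals in which a relay $i$ pauses are disjoint. For a relay we therefore have
\[
(W_{s,t})_{ii}=F_i\Big[1_{\{t=s\}}+\sum_{I:\,s\in I^\circ}1_{\{i\text{ pauses in }I\}}\big(1_{\{t=\min I\}}-1_{\{t=s\}}\big)\Big].
\]

Let $\mathbf G$ be standard Gaussian in $\mathbb R^k$, and let $\mathcal A_I$ be the event that $\psi(h_{I'}^\top\mathbf G)=0$ for all $I'\supsetneq I$. The positive and negative parts of $F$ both have average $\langle|F|\rangle/2$. Hence, for any integrable function $\Psi$,
\[
\frac1N\sum_iF_i\,\E\big[1_{\{i\text{ is a relay pausing in }I\}}\Psi(G_i)\big]=-\frac{\langle|F|\rangle}4\,\E\big[\psi(h_I^\top\mathbf G)\,1_{\mathcal A_I}\Psi(\mathbf G)\big].
\]
For $\Psi=1$ this is zero. For $\Psi=\mathbf G\mathbf G^\top$, use an orthonormal basis that contains the wavelets. The off-diagonal entries vanish because $\psi$ is even. The diagonal entries other than that of $h_I$ vanish because $\E\psi(G)=0$. The result is $-b_Ih_Ih_I^\top$, with
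\[
b_I=\frac{\langle|F|\rangle}4\,(1-p)^{{\rm depth}(I)}\,\E[\psi(G)G^2].
\]
The law of large numbers and $\tr F=0$ now show that $W_{s,t}$ is balanced, and that
\begin{gather}
(V^\top W_{s,t}V)_{jl}\simeq F_\cH1_{\{j=l=t\}},\qquad V^\top W_{s,t}Z\simeq0,\nonumber\\
Z^\top W_{s,t}Z\simeq\sum_{I:\,s\in I^\circ}b_I\big(1_{\{t=s\}}-1_{\{t=\min I\}}\big)h_Ih_I^\top .\label{lln}
\end{gather}

The masks do not depend on the signs $\xi_i$ once the $G_i$ are given, and they are even in each $G_i$. Thus $W_{s,t}v_j$ and $W_{s,t}z_j$ have independent centred entries of variance at most $C/N$, and their projections on $\cU_0$ vanish asymptotically. The same holds for $Fv_j$ and $Fz_j$. By induction from \eqref{field} and \eqref{unroll}, all of $u_0,\dots,u_k$ are admissible, and so is
\[
\hat\zeta=(FA-\Id)u_k .
\]

By the same induction and \eqref{lln}, $\sqrt k\,V^\top u_s\simeq X(s)$ and $\sqrt k\,Z^\top u_s\simeq Y(s)$. Here $X(s),Y(s)\in\mathbb R^k$ solve the following deterministic recursion, with $\Xi=aX+\kappa Y$:
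\begin{align}
X_j(s)&=\begin{cases}1,&s<j,\\ aF_\cH\,Y_j(j-1),&s\ge j,\end{cases}\label{X}\\
Y(s)&=\sum_{I:\,s\in I^\circ}b_I\,h_Ih_I^\top\big[\Xi(s-1)-\Xi(\min I-1)\big].\label{Y}
\end{align}

\subsection{Computation of the gain}
Put $d_j=1-X_j(j)$ and $Y_I(s)=h_I^\top Y(s)$. Since the wavelets are orthonormal, $Y_I(s)=0$ for $s\notin I^\circ$. For $s\in I^\circ$, \eqref{Y} becomes
\[
Y_I(s)=-ab_I|I|^{-1/2}\sum_{j=\min I}^{s-1}d_j+\kappa b_IY_I(s-1).
\]
We solve this scalar recursion and insert it into \eqref{X}. Because $l-1\in I^\circ$ implies $l\in I^-$, we obtain
\[
d_l=1+\sum_{j\le l-2}M_{lj}d_j,\qquad M_{lj}=a^2F_\cH\sum_{I:\,j,l\in I^-}\frac{b_I}{|I|}\sum_{n=0}^{l-2-j}(\kappa b_I)^n .
\]

We have $\frac p2(\vartheta^2-1)\le\E[\psi(G)G^2]\le3/\vartheta^2$. Thus $b_I>0$ and $|\kappa b_I|\le1/2$, and each sum over $n$ is at least $1/2$. It follows that $M_{lj}\ge0$ and $d_l\ge1$, and therefore
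\[
-X_l(k)=d_l-1\ge\sum_{j\le l-2}M_{lj}.
\]
Each $I^-$ contains at least $|I|^2/32$ pairs with $j\le l-2$. The intervals of a given depth have total length $k$, and $\sum_{n<J}(1-p)^n\ge1/(2p)$. With \eqref{basic}, this gives
\[
-\frac1k\sum_lX_l(k)\ge\frac{a^2F_\cH}{64k}\sum_Ib_I|I|\ge\frac{a^2F_\cH\langle|F|\rangle(\vartheta^2-1)}{1024}\ge9000\,\delta^{-6}.
\]
No $I^\circ$ contains $k$, so $Y(k)=0$. Together with \eqref{noise}, \eqref{field} and $V^\top FZ\simeq0$, this yields $V^\top FAu_k\simeq0$. Hence $v^\top\hat\zeta\simeq-\frac1k\sum_lX_l(k)$, and with high probability
\begin{equation}\label{gain}
\|\hat\zeta\|\ge8000\,\delta^{-6}.
\end{equation}

\subsection{The last mask}
Extend the history by the products needed to compute $\hat\zeta$ and $A\hat\zeta$, and let $\cU$ be the resulting subspace. Write $Q_{k+1}=(\Id+\Sigma)/2$, with $\Sigma$ a diagonal matrix of independent signs. Since $\hat\zeta$ is flat and $\dim\cU=o(N)$,
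\[
\E_\Sigma\|\Pi_\cU\Sigma\hat\zeta\|^2=\sum_i(\Pi_\cU)_{ii}\hat\zeta_i^2\simeq0 .
\]
Two applications of Lemma~\ref{fresh} give $A\Sigma\hat\zeta\simeq a\|\hat\zeta\|g$, with $g\sim\mathcal N(0,\Id/N)$ independent of this history and of $\Sigma$. As $u_{k+1}=u_k+\frac12\hat\zeta+\frac12\Sigma\hat\zeta$, the first assertion of Lemma~\ref{amp} also holds for $s=k+1$. Moreover,
\[
\zeta\simeq\Big[(\Id-Q_{k+1})\hat\zeta+\tfrac12FA\hat\zeta\Big]+\tfrac12a\|\hat\zeta\|Fg ,
\]
and $g$ is independent of the bracket and of $\hat\zeta$. For every real $c$ we have $\Pr(|c+G|\ge1/2)>0.6$. By \eqref{basic} and \eqref{gain}, with high probability at least $0.6\,\delta N$ components of the right-hand side have modulus at least $2000\,\delta^{-4}/\sqrt N$. An error of vanishing norm changes only $o(N)$ components by half of this amount. This proves Lemma~\ref{amp}.

\section{Proof of Theorem~\ref{main}}
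We treat the algorithm \eqref{alg}. In the frozen case, all terms coming from changes of $\omega$ are absent. The events used below do not involve the current state, so the estimates hold for all states simultaneously. The constant $\epsilon$ is chosen small at the end.

\subsection{The difference of two trajectories}
Take two states $(\gamma^\pm,\nu^\pm)$ in $\cB_\epsilon$ and put
\[
x=\gamma^+-\gamma^-,\qquad e=r^+-r^-,\qquad d=\|x\|+\sqrt N|\nu^+-\nu^-| .
\]
By (R2), $\sqrt N|\omega^+-\omega^-|\le Cd$ and $|\omega^\pm-\bar\omega|\le C\epsilon\le1/L$. Let $\hat F_i$ be the average of $f'_{\bar\omega}(\cdot,y_i)$ between $\gamma_i^-$ and $\gamma_i^+$. Then
\begin{equation}\label{lin}
e=(AF-\Id)x+\mathcal E,\qquad\big\|\mathcal E-A(\hat F-F)x-B(\omega^+-\omega^-)\big\|\le C\epsilon d .
\end{equation}
To see this, first change $\gamma$ at fixed $\omega^+$. Replacing $\omega^+$ by $\bar\omega$ in the matrix and in the slopes costs $C\epsilon\|x\|$. Then change $\omega$ at fixed $\gamma^-$. By (R1)--(R3), the derivative of $A_\omega f_\omega(\gamma^-,y)$ in $\omega$ is within $C\epsilon\sqrt N$ of $B$ along the segment.

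In particular $\|e\|\le Cd$, and a step with a common mask multiplies $d$ by at most $C$.

We have $|\hat F_i-F_i|\le L\min(2,\max_\pm|\gamma_i^\pm-\bar\gamma_i|)$, so $\sum_i(\hat F_i-F_i)^4\le8L^4\epsilon^2N$. Since $Au_s$ is flat, the Cauchy--Schwarz inequality gives $\|(\hat F-F)Au_s\|\le C\sqrt\epsilon+o(1)$. The $o(1)$ term does not depend on the two states. Lemma~\ref{amp} also gives $B^\top u_s/\sqrt N\simeq0$. Hence, with high probability,
\[
|u_s^\top\mathcal E|\le C\sqrt\epsilon\,d\qquad\text{for all }s\le k+1\text{ and all pairs of states in }\cB_\epsilon .
\]

Now apply a common mask $P$ to both states, and suppose that they stay in $\cB_\epsilon$. The new difference of the fields is $x+Pe$. Using \eqref{lin} before and after the step, we get
\begin{equation}\label{step}
\Big|u_s^\top e_{\rm new}-\big[u_s+P(FA-\Id)u_s\big]^\top e\Big|\le C\sqrt\epsilon\,d .
\end{equation}

\subsection{Doubling the residual}
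Fix a state in $\cB_\epsilon$ from which no sequence of at most $k+4$ masks leaves $\cB_\epsilon$. We may assume $S>0$. Let $\mathcal Z$ be the set of at least $\delta N/2$ indices given by Lemma~\ref{amp}. We construct two trajectories and show that one of them doubles $S$.

\medskip\noindent\emph{The first step.} Draw independent signs $\sigma_i$ for $i\in\cG$. On trajectory $\pm$, update the nodes of $\cG$ with $\sigma_i=\pm1$. Afterwards $\nu^+=\nu^-$, $x_i=\sigma_ir_i1_{\{i\in\cG\}}$ and $d=S$.

The definition of $\cG$ gives $\|(\hat F-F)x\|\le L\sqrt\epsilon\,S$. The difference $\chi^+-\chi^-$ has the form $\frac1N\sum_{i\in\cG}\sigma_ic_i$, where $|c_i|\le L|r_i|$ and the $c_i$ do not depend on the signs. So $\E_\sigma|\chi^+-\chi^-|\le LS/N$, and
\begin{equation}\label{small}
\E_\sigma\sum_i|\mathcal E_i|\le\sqrt N\,\E_\sigma\|\mathcal E\|\le C(\sqrt\epsilon+N^{-1/2})S\sqrt N .
\end{equation}
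Khintchine's inequality states that $\E|\sum_j\sigma_jc_j|\ge(\sum_jc_j^2/2)^{1/2}$ \cite{Szarek}. Together with the concavity of the square root, it gives
\[
\E_\sigma\big|((AF-\Id)x)_i\big|\ge\frac\delta{\sqrt2}\Big(\sum_{j\in\cG\setminus\{i\}}A_{ij}^2r_j^2\Big)^{1/2}\ge\frac{\delta S}{\sqrt2}\sum_{j\in\cG\setminus\{i\}}\frac{r_j^2}{S^2}|A_{ij}| .
\]
By Lemma~\ref{columns}, $\sum_{i\in\mathcal Z\setminus\{j\}}|A_{ij}|\ge\delta^3\sqrt N/64$ for every $j$. Sum over $i\in\mathcal Z$ and use \eqref{small} and $64\sqrt2<100$. For small $\epsilon$ and large $N$, some choice of signs satisfies $\sum_{i\in\mathcal Z}|e_i|\ge\delta^4S\sqrt N/100$. We fix this choice. Then
\[
\sum_i|\zeta_ie_i|\ge10\,S .
\]

\medskip\noindent\emph{The second step.} Consider the two masks $\{i:\zeta_ie_i>0\}$ and $\{i:\zeta_ie_i<0\}$. Their values of $u_{k+1}^\top e+\zeta^\top Pe$ differ by at least $10S$, so one of them has modulus at least $5S$. Apply that mask to both trajectories. By \eqref{step}, we then have $|u_{k+1}^\top e|\ge(5-C\sqrt\epsilon)S$.

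\medskip\noindent\emph{The remaining steps.} Apply $Q_{k+1},Q_k,\dots,Q_1$, in this order, to both trajectories. Every node is updated, and $d\le CS$ throughout. By \eqref{adj} and \eqref{step}, the value of $u_{s-1}^\top e$ after the mask $Q_s$ differs from the value of $u_s^\top e$ before it by at most $C\sqrt\epsilon\,S$. At the end, therefore,
\[
|v^\top e|\ge(5-C\sqrt\epsilon)S,\qquad\|e\|\le CS .
\]

Let $\cG^\pm$ and $S^\pm$ belong to the two final states. One further parallel step would stay in $\cB_\epsilon$, so $\gamma^\pm$ and $\phi^\pm$ are all within $\epsilon\sqrt N$ of $\bar\gamma$. By Markov's inequality, at most $4\epsilon N$ nodes of $\cH$ lie outside $\cG^+\cap\cG^-$. On these nodes $v$ has norm at most $\sqrt{8\epsilon/\delta}$. Since $\|v\|\le1.1$ with high probability,
\[
S^++S^-\ge\Big(\sum_{i\in\cG^+\cap\cG^-}e_i^2\Big)^{1/2}\ge\frac{5-C\sqrt\epsilon}{1.1}\,S\ge4S
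\]
for small $\epsilon$. One of the two trajectories has doubled $S$, which proves (i).

\subsection{Escape from the ball}
Take $\epsilon\le\delta/4$. At any state from which $k+4$ steps cannot leave the ball, we have $|\cG|\ge(\delta-2\epsilon)N\ge\delta N/2$ and $S\le2\epsilon\sqrt N$. If the starting state is of this kind and is nondegenerate, then $S>0$. The doubling in (i) can therefore be repeated only finitely often before an exit becomes available. Take that exit, and use parallel masks afterwards. Consecutive updates of a node are at most $2k+7$ steps apart, so the schedule is $T$-fair. This proves (ii).

\section{Proofs of Propositions~\ref{blind} and~\ref{wait}}
\subsection{Data-independent schedules}
Condition on the history that produces the reference state, with subspaces $\cU$ and $\cV$, and let $\tilde O$ be an independent Haar matrix. Choose an orthogonal $R$, depending only on the history and on $\tilde O|_\cV$, such that $R\tilde O=O$ on $\cV$ and $R$ is the identity on $(\cU+\tilde O\cV)^\perp$. Then $R\tilde O$ has the conditional law of $O$, and it differs from $\tilde O$ by a matrix of rank $o(N)$. In normalized traces we may therefore treat $O$ as independent of $F$, $\Lambda$ and the masks. Asymptotic freeness \cite{CS} then says that an alternating product of balanced diagonal matrices and balanced polynomials in $A$ has vanishing normalized trace.

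Let $E_{t,s}$ be the mask of the nodes whose last update up to time $t$ was at time $s$, with $s=0$ for nodes not yet updated. Put $\pi_{t,s}=\langle E_{t,s}\rangle$. Then
\[
\Phi_t=E_{t,0}+\sum_{s=1}^tE_{t,s}AF\Phi_{s-1}.
\]
The random relabelling gives $\langle FE_{t,s}\rangle\simeq0$ and $\langle F^2E_{t,s}\rangle\simeq\langle F^2\rangle\pi_{t,s}$. So $F\Phi_s$ is a sum of words $W_1AW_2\cdots AW_n$ with balanced diagonal $W_l$.

Write $\|M\|_2^2=\frac1N\tr M^\top M$, and let $E$ be $E_{t,s}$ or $FE_{t,s}$. Centring first $E^2$ and then $A^2$, freeness gives
\[
\|EAF\Phi_{s-1}\|_2^2\simeq\langle E^2\rangle\,a^2\,\|F\Phi_{s-1}\|_2^2 .
\]
The terms of $\Phi_t$ occupy disjoint rows. Hence $\|F\Phi_t\|_2^2\simeq\langle F^2\rangle\Delta_t$ and
\[
\Delta_t\simeq\pi_{t,0}+\rho\sum_{s=1}^t\pi_{t,s}\Delta_{s-1}.
\]
The weights sum to one, and $\pi_{t,s}=0$ for $s\le t-T$. Both bounds in Proposition~\ref{blind} follow by induction.

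\subsection{Short waiting times}
Write $f=f_{\bar\omega}(\cdot,y)$. Since $q<1$, there is a unique fixed point $\gamma^\star$. Put $u(t)=f(\gamma^{(t)})-f(\gamma^\star)$ and $n=\lceil\log_2T\rceil$. Divide time into the blocks $[b2^n,(b+1)2^n]$, $b\ge0$. For a scalar sequence $w$ on a block with left end $t_*$, define
\begin{align*}
\|w\|_{\rm var}^2&=\max_{t_0\le t_1\le\cdots}\Big\{w(t_0)^2+\sum_l\big(w(t_l)-w(t_{l-1})\big)^2\Big\},\\
\|w\|_{\rm dy}^2&=w(t_*)^2+\sum_{[t,t']\text{ dyadic}}\big(w(t')-w(t)\big)^2 .
\end{align*}
There are $n+1$ dyadic levels, and every interval is a union of at most $2n$ nonoverlapping dyadic intervals. Therefore
\[
\|w\|_{\rm dy}^2\le(n+1)\|w\|_{\rm var}^2,\qquad\|w\|_{\rm var}^2\le(2n+1)\|w\|_{\rm dy}^2 .
\]
Let $U_b=\sum_i\|u_i\|_{\rm var}^2$ on block $b$. The dyadic norm is a sum of squares of linear functionals, so on this block
\[
\sum_i\|(Au)_i\|_{\rm var}^2\le(2n+1)\|A\|^2\sum_i\|u_i\|_{\rm dy}^2\le2(n+1)^2\|A\|^2U_b .
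\]

For $t\ge T$, we have $\gamma_i^{(t)}-\gamma_i^\star=(Au)_i(t')$ for a time $t'\in[t-T,t-1]$ that is nondecreasing in $t$. Hence, on block $b\ge1$, the norm $\|u_i\|_{\rm var}$ is at most $\sup|f'|$ times the variation norm of $(Au)_i$ on the union of blocks $b-1$ and $b$. The square of the latter is at most three times the sum of the squared norms on the two blocks. Thus
\[
U_b\le6(n+1)^2q^2\,(U_{b-1}+U_b)\le\tfrac14(U_{b-1}+U_b),
\]
because $n+1\le\log_2(4T)$. So $U_b\le U_{b-1}/3$. It follows that $u(t)\to0$ and $\gamma^{(t)}\to\gamma^\star$, which proves Proposition~\ref{wait}.

\end{document}
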